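# One Semigroup and One Starting Point Defeat the CQ Method for All Times in $\ell^p$, $p<2$

Claude

*Autonomous unpublished manuscript*

Prompted by a theorem stated by He and Chen, we prove a lower bound for the CQ method with vanishing times $t_n$ and relaxation parameters bounded away from $1$. We construct one nonlinear nonexpansive semigroup on $\ell^2$ with common fixed points, and one starting point, for which the iterates stay at positive distance from the common fixed point set whenever $\sum t_n^2\exp(|\log t_n|^{2/3})<\infty$. This covers every sequence in $\ell^p$ with $p<2$, even one chosen with full knowledge of the semigroup. The exponent $2$ is optimal: vanishing times with $\sum t_n^2=\infty$ give strong convergence for every nonexpansive semigroup in Hilbert space that has a common fixed point.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A nonexpansive semigroup on $C$ is a family $\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. We write $F=\bigcap_{t\ge0}\operatorname{Fix}(T(t))$ and assume $F\ne\emptyset$.

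In 2003, Suzuki [1] proved that the implicit iteration
$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_n,\qquad 0<\alpha_n<1,\quad t_n>0, \tag{1.1}$$
converges strongly to $P_Fu$ if $t_n\to0$ and $\alpha_n/t_n\to0$. Akiyama and Suzuki [2] later gave a necessary and sufficient condition on its parameters.

Nakajo and Takahashi [3] applied the hybrid projection method, which goes back to Haugazeau [4], to integral means of a semigroup. He and Chen [5] replaced the means by single evaluations:
$$\begin{aligned}
x_0&\in C,\qquad y_n=\alpha_nx_n+(1-\alpha_n)T(t_n)x_n,\\
C_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_0 .
\end{aligned}\tag{1.2}$$
Here and below, $t_n\ge 0$ and $\alpha_n\in[0,a]$ for some $a<1$. They stated that $x_n\to P_Fx_0$ whenever $t_n\to0$. Saejung [6] pointed out that step (2.16) of their proof is unjustified. He proved convergence when
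$$\liminf t_n=0,\qquad\limsup t_n>0,\qquad t_{n+1}-t_n\to0, \tag{1.3}$$
which excludes vanishing times. Pang [7] gave lower bounds on the rate of Haugazeau's method in convex problems for which it converges.

Some restriction on vanishing times is clearly needed. For $T(t)x=e^{-t}x$ on $\mathbb R$ and $x_0=1$, the iterates tend to $0$ exactly when $\sum t_n=\infty$. However, an example that defeats one sequence of times may be solved by another. The times could oscillate, be random, or be found by a line search. We therefore ask how summable the times can be if they may be adapted to the semigroup.

In this paper we show that, in infinite dimensions, such adaptation cannot lower the summability exponent below $2$. Put
$$\psi(t)=t^2\exp(|\log t|^{2/3}),\qquad\psi(0)=0 .$$
Theorem 2.6 gives one semigroup and one starting point for which (1.2) fails whenever $\sum\psi(t_n)<\infty$. Proposition 2.7 shows that $t_n\to0$ and $\sum t_n^2=\infty$ always suffice. That proposition follows quickly from known arguments, and its hypothesis is familiar from the proximal point theorem of Brezis and Lions [8]. Our contribution is the example. Its use of previously untouched coordinates is in the spirit of Nemirovsky and Yudin [9], although here the semigroup is fixed before the times are chosen.

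We need three known results. For (1.2), write
$$z_0=P_Fx_0,\qquad d=\|z_0-x_0\|,\qquad r_n=\|x_n-x_0\|,\qquad\delta_n=d-r_n .$$

**Lemma 1.1** (see [3] and [5, proofs of Lemmas 2.1 and 2.2]). *The sequence (1.2) is well defined, $F\subset C_n\cap Q_n\subset Q_{n+1}$, and*
$$\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2,\qquad\|x_n-z_0\|^2\le d^2-r_n^2. \tag{1.4}$$

**Lemma 1.2** (Suzuki's argument [1]; see [5, (2.17)–(2.19)]). *If $v_j\in C$ converges weakly to $v$, $0<s_j\to0$, and $\|T(s_j)v_j-v_j\|/s_j\to0$, then $v\in F$.*

**Lemma 1.3** [10, Theorem 3.1]. *Let $A$ be maximal monotone with domain $H$. For each $x\in H$, the problem $X'\in-AX$ a.e., $X(0)=x$, has a unique Lipschitz solution $X(t)=T(t)x$. These solutions form a nonexpansive semigroup with $F=A^{-1}0$.*

## 2. Main results

We first define the example. Write $t^+=\max\{t,0\}$ and $[t]=\min\{t^+,1\}$. Let $\varepsilon=10^{-3}$, and for $k\ge1$ put
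$$\omega_k=2^k,\qquad m_k=\frac{\varepsilon}{10k^6},\qquad b_k=\frac{m_k}{\omega_k},\qquad\rho_k=\omega_k^{-13},$$
$$\Gamma_k=\rho_k^{11}\mathbb Z\cap[0,3],\qquad\kappa_k=\Big(\frac{m_k}{10|\Gamma_k|^3}\Big)^2 .$$
Then $\kappa_k\le\rho_k^{66}$, and $\kappa_k$ is bounded below by a fixed power of $1/\omega_k$. Consider the separable real Hilbert space
$$H=\mathbb R\oplus\mathbb R\oplus\ell^2\oplus\bigoplus_k\mathbb R^{\Gamma_k}\oplus\bigoplus_k\mathbb C^{\Gamma_k^3},$$
with points $x=(s,u,\xi,(\eta_k),(\zeta_k))$. Let $e$ be the unit vector in the $s$ direction, and put $\nu=\varepsilon-u$. Define a weaker norm and a closed convex cone by
$$\|x\|_*^2=s^2+u^2+\|\xi\|^2+\sum_k\kappa_k\|\eta_k\|^2+\sum_k\|\zeta_k\|^2,$$
$$\Omega=\{x:\|x-se\|\le s/10,\ |\eta_{k,\sigma}|\le\kappa_ks\text{ for all }k,\sigma\}.$$
The function $R(x)=\sup\{\langle v,x\rangle:v\in\Omega,\ \|v\|\le1\}$ equals $\|x\|$ on $\Omega$. It is $2$-Lipschitz for $\|\cdot\|_*$, because $\sum|\Gamma_k|\kappa_k\le1$.

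Put
$$f(\nu,\xi)=4\varepsilon\nu^++\varepsilon\sum_{j\ge1}j^{-2}(\nu^+-2^{-j}\xi_j)^+,\qquad
\varphi(x)=1-s+f(\nu,\xi)+\frac\varepsilon2\|x\|_*^2. \tag{2.1}$$
The function $f$ is nonnegative, sublinear and $6\varepsilon$-Lipschitz.

Let $B_k(x)$ have only a $\zeta_k$ component, equal to
$$\frac{m_k\zeta_k}{\sqrt{(\|\zeta_k\|^2-b_k^2)^+}+ib_k}. \tag{2.2}$$
Thus $\|B_k(x)\|=\min\{\omega_k\|\zeta_k\|,m_k\}$, and (2.2) equals $-i\omega_k\zeta_k$ when $\|\zeta_k\|\le b_k$.

Let $V_k(x)$ have only $\eta_k$ and $\zeta_k$ components. Those indexed by $\sigma\in\Gamma_k$ and by $(\sigma,\sigma',\theta)\in\Gamma_k^3$ are, respectively,
$$\kappa_k^2\,[\sigma-R(x)],\qquad\kappa_k^3\,[\theta-\kappa_k^{-2}\eta_{k,\sigma}]\,\big[\rho_k-|R(x)-\sigma'|\big]. \tag{2.3}$$

Finally, let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. With $\gamma_k(t)=[k^4t]$ and $G_k=B_k-V_k$, define
$$Ax=\chi(\varphi(x))\Big(\partial\varphi(x)+\sum_k\gamma_k(\varphi(x))G_k(x)\Big). \tag{2.4}$$

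The mechanism is as follows. A CQ step can increase $r_n$ by much more than $t_n^2$ only if its direction is almost radial. The coordinates $u,\xi$ make each such gain depend on comparable earlier gains. Repeated gains amplify the rotating coordinates $\zeta_k$. The coordinates $\eta_k$ ensure that some rotating coordinate is excited exactly once, so that no choice of times can cancel it.

**Lemma 2.1.** *The operator $A$ is maximal monotone. Its semigroup has $F=\{\varphi\le0\}$, and $1\le\operatorname{dist}(0,F)\le1.01$. Moreover, $\|T(t)x-z\|<\|x-z\|$ for $t>0$, $x\notin F$ and $z\in F$.*

*Proof.* By (2.2), $m_k\zeta_k=(\beta+ib_k)B_k(x)$, where $\beta\ge0$ and $\beta>0$ only if $\|B_k(x)\|=m_k$. Using primes for the values at a second point, we get
$$m_k\langle B_k-B_k',\zeta_k-\zeta_k'\rangle=\beta\langle B_k-B_k',B_k\rangle+\beta'\langle B_k'-B_k,B_k'\rangle\ge0 .$$
Estimating (2.3) one coordinate at a time gives $|\langle V_k(x),v\rangle|\le m_k\|v\|_*$ and
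$$|\langle V_k(x)-V_k(x'),v\rangle|\le5|\Gamma_k|^3\kappa_k^{1/2}\|x-x'\|_*\|v\|_* .$$
Hence, with $D=\|x-x'\|_*$,
$$|\langle G_k(x),x-x'\rangle|\le2m_kD,\qquad\langle G_k(x)-G_k(x'),x-x'\rangle\ge-m_kD^2. \tag{2.5}$$

Assume $\varphi(x)\ge\varphi(x')$, and put
$$\bar\chi=\chi(\varphi(x)),\qquad\Pi=\big(\bar\chi-\chi(\varphi(x'))\big)\big(\varphi(x)-\varphi(x')\big).$$
The function $\chi_k=\gamma_k\chi$ satisfies $0\le\dot\chi_k(t)\le2k^4\chi(t)/t=2k^4\sqrt{\chi\dot\chi}$ for almost every $t>0$. By the Cauchy–Schwarz inequality,
$$0\le\chi_k(\varphi(x))-\chi_k(\varphi(x'))\le2k^4\sqrt{\bar\chi\Pi}.$$
Now use (2.5), the convexity of $\varphi-\frac\varepsilon2\|\cdot\|_*^2$, and $\sum k^4m_k\le\varepsilon/6$. For $v\in Ax$ and $v'\in Ax'$, they give
$$\langle v-v',x-x'\rangle\ge\Pi+\frac\varepsilon2\bar\chi D^2-\frac{2\varepsilon}3\sqrt{\bar\chi\Pi}\,D-\frac\varepsilon6\bar\chi D^2\ge\frac\varepsilon4\bar\chi D^2. \tag{2.6}$$

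For maximality, write $A=\partial\Phi+G$, where $\Phi(x)=\int_0^{\varphi(x)}\chi$ is continuous and convex and $G$ is continuous. Suppose that $(x,v)$ is monotonically related to the graph of $A$. Testing at $x+ty$ with $t>0$ gives
$$\langle v-G(x+ty),y\rangle\le\frac{\Phi(x+2ty)-\Phi(x+ty)}t .$$
Letting $t\downarrow0$ yields $\langle v-G(x),y\rangle\le\Phi'(x;y)$ for all $y$. Thus $v\in Ax$.

We have $\varphi\ge1-s$ and $\varphi(1.01e)<0$, and $A$ vanishes on $\{\varphi\le0\}$. The remaining assertions follow from (2.6) and Lemma 1.3. □

In Lemmas 2.2–2.5, we apply (1.2) to this semigroup with $C=H$, $x_0=0$ and $0<t_n\to0$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on $\{\alpha_n\}$ and $\{t_n\}$, but not on any index or on the level $\ell$ used below.

**Lemma 2.2.** *For every $n$, we have $\delta_n>0$ and*
$$c\delta_n\le\varphi(T(t)x_n)\le3\sqrt{\delta_n}\qquad(0\le t\le t_n). \tag{2.7}$$
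*Reparametrize this arc by $\tau=\int_0^t\chi(\varphi(T(t')x_n))\,dt'$, and call it $X_n(\tau)$, $0\le\tau\le\tau_n$. Then $X_n(\tau)\in\Omega$, $\|X_n(\tau)\|\le2.02$, and almost everywhere*
$$X_n'\in-\partial\varphi(X_n)-\sum_k\gamma_k(\varphi(X_n))G_k(X_n),\qquad\|X_n'-e\|\le0.01,\qquad0.9\le\|X_n\|'\le1.1. \tag{2.8}$$
*With $w_n=(X_n(\tau_n)-x_n)/\tau_n$, there are $\mu_n\ge0$, $h_n>0$ and $\lambda_n=(1-\mu_n)/h_n\ge1/2$ such that*
$$x_{n+1}=\mu_nx_n+h_nw_n=x_n+h_n(w_n-\lambda_nx_n). \tag{2.9}$$
*If $r_n\ge1/2$, then $\lambda_n\le3$. Finally, with $g_n=h_n\tau_n$,*
$$c\tau_n\le h_n\le2,\qquad\|x_{n+1}-x_n\|^2\le g_n,\qquad cg_n\le r_{n+1}-r_n\le Kg_n. \tag{2.10}$$

*Proof.* Suppose that $r_n<d$ and $z_0\in\operatorname{int}Q_n$, as holds for $n=0$. Lemma 2.1 gives $z_0\in\operatorname{int}(C_n\cap Q_n)$. Therefore $r_{n+1}<d$ and $z_0\in\operatorname{int}Q_{n+1}$. By induction, $\delta_n>0$ for all $n$.

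By (1.4), the arc stays within $\sqrt{d^2-r_n^2}$ of $z_0$, hence in the ball of radius $2.02$ about $0$. There $\varphi$ is $2$-Lipschitz, and the vectors in parentheses in (2.4) lie within $0.01$ of $-e$. This proves the upper bound in (2.7). It also gives $|\frac d{dt}\varphi(T(t)x_n)|\le4\varphi(T(t)x_n)^+$, so that $\varphi(T(t)x_n)\ge\exp(-4t)\varphi(x_n)$. Since $\partial\varphi/\partial s=-1+\varepsilon s$, the point $x_n+2\varphi(x_n)e$ belongs to $F$. Thus $\delta_n\le2\varphi(x_n)$, and (2.7) follows.

The first two parts of (2.8) are now immediate. The $\eta_{k,\sigma}$ component of $X_n'$ has modulus at most $\kappa_k^2+3\varepsilon\kappa_k$, so $X_n'\in\Omega$ and $w_n\in\Omega$.

Put $\beta_n=1-\alpha_n$. The point $x_{n+1}$ has least norm subject to
$$\langle x_n,z-x_n\rangle\ge0,\qquad\langle w_n,z-x_n\rangle\ge\tfrac12\beta_n\tau_n\|w_n\|^2 .$$
Lagrange multipliers give (2.9), with $h_n>0$ because $x_n$ violates the second constraint. For $n=0$ we take $\mu_0=0$ and $h_0=\beta_0\tau_0/2$. By induction, $x_n$ and $X_n$ lie in $\Omega$.

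If $x\in\Omega$ and $\|w-e\|\le0.01$, then $0.98\|x\|\le\langle w,x\rangle\le1.01\|x\|$. This completes (2.8). Complementary slackness gives $\lambda_n=\langle w_n,x_n\rangle/r_n^2$ if $\mu_n>0$, while $\lambda_n=\|w_n\|/r_{n+1}$ if $\mu_n=0$. The bounds on $\lambda_n$ follow, and so does $h_n\le2$. Complementary slackness also gives
$$r_{n+1}^2-r_n^2+\|x_{n+1}-x_n\|^2=2\langle x_{n+1},x_{n+1}-x_n\rangle=\beta_ng_n\|w_n\|^2 .$$
Together with (1.4), $r_1>0$ and $\|x_{n+1}-x_n\|\ge\beta_n\tau_n\|w_n\|/2$, this proves (2.10). □

The next lemma finds a rotating coordinate that is forced along just one arc.

**Lemma 2.3.** *Let $k$ be sufficiently large. Suppose that $n\ge1$, that $\omega_k^{-6}\le\tau_n\le1/(4\omega_k)$, and that $\gamma_k\circ\varphi=1$ on $X_0,\dots,X_n$. Then some coordinate $\zeta_*$ of $\zeta_k$ satisfies*
$$|\zeta_*(x_{n+1})|\ge\omega_k^{-K},$$
*and the $\zeta_*$ component of $V_k$ vanishes on every $X_j$ with $j\ne n$.*

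*Proof.* Write $\rho=\rho_k$ and $\kappa=\kappa_k$. By (2.9),
$$x_j=\sum_{l<j}\pi_{lj}w_l,\qquad\pi_{lj}=h_l\mu_{l+1}\cdots\mu_{j-1}\ge0 .$$
The $s$ coordinate shows that $c\le\sum_l\pi_{lj}\le2$ for $j\ge1$. For $\sigma\in[0,3]$, define
$$I_j=\int_0^{\tau_j}\big[\sigma-\|X_j(\tau)\|\big]\,d\tau,\qquad Y_j=\sum_{l<j}\pi_{lj}\frac{I_l}{\tau_l},\qquad Z_j=Y_j+I_j .$$
Then $Y_{j+1}=\mu_jY_j+h_jI_j/\tau_j$. We claim that
$$I_j\le\big((\sigma-r_j)^+\big)^2,\qquad Y_j\ge c\big((\sigma-r_j)^+\big)^{3/2}\quad(j\ge1). \tag{2.11}$$
The first bound follows from (2.8). For the second, let $\sigma>r_j$ and $l<j$. By (2.10), $\sigma-r_l\ge r_{l+1}-r_l\ge c\tau_l^2$. Hence
$$\frac{I_l}{\tau_l}\ge c(\sigma-r_l)\min\Big\{1,\frac{\sigma-r_l}{\tau_l}\Big\}\ge c(\sigma-r_j)^{3/2},$$
which proves the claim.

As a function of $\sigma$, the number $Y_n$ is $2$-Lipschitz, vanishes at $0$, and is at least $c$ at $3$. We can therefore fix $\sigma\in\Gamma_k$ with $\rho^9\le Y_n\le2\rho^9$. By (2.11),
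$$\sigma\le r_n+K\rho^6,\qquad Z_n\le Y_n+K\rho^{12}. \tag{2.12}$$
Choose $\sigma'\in\Gamma_k\cap[r_n+2\rho,r_n+3\rho]$, and consider the shell
$$\Sigma=\{x:|\,\|x\|-\sigma'|<\rho\}.$$
The arc $X_n$ crosses $\Sigma$ completely. No later arc meets it, because $r_{n+1}-r_n\ge c\omega_k^{-12}\ge4\rho$.

For $j\le n$, the coordinate $\tilde\eta=\kappa^{-2}\eta_{k,\sigma}$ satisfies
$$\tilde\eta'=\big[\sigma-\|X_j\|\big]-\varepsilon\kappa\tilde\eta$$
along $X_j$. Since $X_j$ lies in $\Omega$, we have $|\kappa\tilde\eta|\le3$, and so $|\tilde\eta'|\le2$. The representation of $x_j$ then gives $|\tilde\eta|\le K$. Thus the last term in the equation is $O(\kappa)$. Since $\|x\|>\sigma$ on $\Sigma$, it follows that
$$\tilde\eta=Z_j+O(\kappa)\quad\text{on the part of }X_j\text{ in }\Sigma. \tag{2.13}$$

Next we show that
$$Z_j\ge Y_n+c\rho^{10}\quad\text{if }j<n\text{ and }X_j\text{ meets }\Sigma. \tag{2.14}$$
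We may suppose that $Z_j<2Y_n\le4\rho^9$.

If $j=0$, then $Z_0\ge c\sigma\min\{\sigma,\tau_0\}$ forces $\sigma<r_1$ for large $k$. Hence $I_l=0$ for $l\ge1$ and $Y_n\le Y_1\le Z_0/2$, a contradiction.

If $j\ge1$, then (2.11) gives $\sigma-r_j\le K\rho^6$ and $I_j\le K\rho^{12}$. Since $X_j$ reaches $\Sigma$, we have $\tau_j\ge c\rho$. Therefore $\mu_j\le1-c\rho$ and $r_{j+1}\ge r_j+c\rho^2>\sigma$. So $I_l=0$ for $l>j$, and
$$Y_n\le Y_{j+1}\le(1-c\rho)Z_j+K\rho^{11}.$$
As $Y_n\ge\rho^9$, this proves (2.14).

Choose $\theta\in\Gamma_k\cap[Y_n+\rho^{11},Y_n+2\rho^{11}]$, and let $\zeta_*$ have index $(\sigma,\sigma',\theta)$. By (2.12)–(2.14), its forcing term in (2.3) vanishes on every arc except $X_n$. On $X_n$ this term is a nonnegative function $v(\tau)$ with integral at least $c\kappa^3\rho^{13}$.

On the earlier arcs $\zeta_*$ solves a homogeneous linear equation, so $\zeta_*(x_n)=0$. On $X_n$ it solves $\zeta_*'=-\beta(\tau)\zeta_*+v(\tau)$ with $|\beta|\le\varepsilon+\omega_k$. Since $(\varepsilon+\omega_k)\tau_n\le1/2$, variation of constants gives $\operatorname{Re}\zeta_*(X_n(\tau_n))\ge\frac12\int v$. Consequently,
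$$|\zeta_*(x_{n+1})|=\frac{h_n}{\tau_n}|\zeta_*(X_n(\tau_n))|\ge c\kappa^3\rho^{13}\ge\omega_k^{-K}. \qquad\square$$

**Lemma 2.4.** *Suppose that $\delta_n\to0$. For a sufficiently large $N\ge1$, define*
$$E_N=1,\qquad E_{n+1}=\exp(-h_n)E_n+g_n. \tag{2.15}$$
*Then, for $n\ge N$,*
$$E_n\le K\exp(-\delta_n^{-1/3}), \tag{2.16}$$
$$g_n\le K\tau_n^2+K\log^4(1/g_n)\,E_n. \tag{2.17}$$

*Proof.* The function $\Theta(t)=\exp(-t^{-1/3})$ is Lipschitz on $(0,2]$. By (2.10), there is a constant $K_1$ with $\Theta(\delta_{n+1})\ge\Theta(\delta_n)-K_1g_n$. By (2.7), $\tau_n\le t_n\exp(-1/(3\sqrt{\delta_n}))$. So we can choose $N$ such that
$$r_n\ge\tfrac12,\qquad\tau_n\le\tfrac16,\qquad3(1+K_1)\tau_n\le\Theta(\delta_n)\qquad(n\ge N).$$
Since $1-\exp(-h_n)\ge h_n/3$, induction gives $E_n\le\Theta(\delta_n)/\Theta(\delta_N)$. This is (2.16).

Let $W_n$ be the value of $(\nu^+)^2+\|\xi\|^2$ at $x_n$. Every $(v_\nu,v_\xi)\in\partial f(\nu,\xi)$ satisfies
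$$v_\nu\nu^++\langle v_\xi,\xi\rangle=f(\nu,\xi)\ge4\varepsilon\nu^+,$$
because $f$ is sublinear and $v_\nu=0$ when $\nu<0$. Along an arc, $\nu'=-v_\nu+\varepsilon u$ and $\xi'=-v_\xi-\varepsilon\xi$. Thus $\nu'\nu^++\langle\xi',\xi\rangle\le-3\varepsilon\nu^+$. Averaging over $X_n$ and using (2.9) and (2.10), we obtain
$$W_{n+1}\le(1-2\lambda_nh_n)W_n+2h_n(\lambda_n-3)\varepsilon\,\nu^+(x_n)+Kg_n\le\exp(-h_n)W_n+Kg_n .$$
Therefore $W_n\le KE_n$.

Fix $n\ge N$ and put $\vartheta=\sqrt{\tau_n/h_n}$. Then
$$\|w_n-\lambda_nx_n\|\le\vartheta,\qquad\sqrt{g_n}\le2\vartheta,\qquad\tau_n=\vartheta\sqrt{g_n}\le\vartheta. \tag{2.18}$$
If $\vartheta>\varepsilon^2/400$, then $g_n\le K\tau_n^2$. Assume therefore that $\vartheta\le\varepsilon^2/400$.

We have $\nu(x_n)\ge\varepsilon\tau_n/8$. This is clear if $u(x_n)\le\varepsilon/2$. Otherwise (2.18) shows that the $u$ component of $w_n$ is at least $\varepsilon/8$, and the assertion follows because $u'<0$ wherever $u>\varepsilon$.

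Let $j\ge1$ be the largest integer with $j^{-2}2^{-j}\ge200\vartheta/\varepsilon^2$. Then $2^{-j}\le Kj^2\vartheta$ and $j\le K\log(1/g_n)$. Write $\xi_j=\xi_j(x_n)$.

If $2^{-j}|\xi_j|\ge\varepsilon\tau_n/32$, then $|\xi_j|\ge cj^{-2}\sqrt{g_n}$. Otherwise the $j$th summand of $f$ is positive on $X_n$ for $0\le\tau\le\varepsilon\tau_n/32$. The $\xi_j$ component of $w_n$ is then at least
$$\frac{\varepsilon^2}{32}j^{-2}2^{-j}-\varepsilon(|\xi_j|+\tau_n)\ge6\vartheta-|\xi_j| .$$
By (2.18), it is at most $3|\xi_j|+\vartheta$. Hence $|\xi_j|\ge\vartheta\ge\sqrt{g_n}/2$.

In both cases $g_n\le Kj^4W_n$, which proves (2.17). □

The two preceding lemmas combine into the main estimate.

**Lemma 2.5.** *Suppose that $\delta_n\to0$. Let $\ell>0$ be sufficiently small, and put $L=\log(1/\ell)$ and $M=\exp(L^{3/5})$. Let $N\le n_0<n$ and $J=\{n_0,\dots,n-1\}$. If*
$$L\le\sum_{j\in J}h_j\le L+2,\qquad\max_{n_0\le j\le n}E_j\le L^2\ell,\qquad\sum_{j\in J}\tau_j^2\le\ell M^{-4}, \tag{2.19}$$
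*then $E_n\le\ell$.*

*Proof.* Suppose that $E_n>\ell$. All $o(\cdot)$ estimates below are uniform as $\ell\to0$.

Choose $k$ with $1\le\omega_k^2\ell M<4$, and drop the subscript from $\omega_k,m_k,b_k,\kappa_k,\zeta_k$. We have $cL\le k\le KL$ and $m\ge cL^{-6}$. By (2.16), $\delta_j\ge\delta_n\ge cL^{-3}$ for $j\le n$. Thus (2.7) gives $\gamma_k\circ\varphi=1$ on $X_0,\dots,X_n$. Since $b^2\ge cL^{-12}\ell M$, (2.15) and (2.19) give
$$\omega^2\sum_J\tau_j^2\le4M^{-5},\qquad\max_J\tau_j=o(b),\qquad\sum_Jg_j\le(L+3)L^2\ell=o(b^2). \tag{2.20}$$

Divide $J$ from left to right into blocks $J_1,\dots,J_q$ and a remainder. Each block ends as soon as its sum of $g_j$ reaches $\ell/M$, and the sum over the remainder is less than $\ell/M$. We first prove that
$$q\le KL^{2/5}. \tag{2.21}$$

Assume $q\ge1$. The indices with $\tau_j<\ell^2$ or $h_j<M\tau_j$ contribute at most $(L+2)\ell^2+\ell M^{-3}<\ell/M$ to $\sum_Jg_j$. So we can fix $j\in J_1$ with $\tau_j\ge\ell^2$ and $h_j\ge M\tau_j$. For this index,
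$$\|w_j-\lambda_jx_j\|\le M^{-1/2}=o(m).$$

By (2.2), $B_k/m$ is a uniformly continuous function of $\zeta/b$, with a modulus independent of $k$. Hence $B_k$ varies by $o(m)$ along $X_j$. The $\zeta$ component of $V_k$ has norm at most $\kappa^2\le\ell$. It follows that
$$\|B_k(x_j)+(\lambda_j+\varepsilon)\zeta(x_j)\|=o(m).$$
Since $\langle B_k(x_j),\zeta(x_j)\rangle\ge0$, we get $\|B_k(x_j)\|=o(m)$, that is, $\|\zeta(x_j)\|=o(b)$.

Along every arc, $\langle\zeta',\zeta\rangle\le3\kappa^2$. Therefore (2.9) and (2.10) give
$$\|\zeta(x_{l+1})\|^2\le\|\zeta(x_l)\|^2+3g_l+6\kappa^2h_l .$$
By (2.20), $\|\zeta\|<b$ on all arcs $X_l$ with $j\le l<n$. On these arcs, $B_k=-i\omega\zeta$.

Lemma 2.3 applies at the index $j$, because $\omega^{-6}\le\ell^2\le\tau_j\le1/(4\omega)$. Its coordinate satisfies $\zeta_*(x_{l+1})=p_l\zeta_*(x_l)$ for $j<l<n$, where
$$p_l=1-\lambda_lh_l+\frac{h_l}{\tau_l}\big(\exp((i\omega-\varepsilon)\tau_l)-1\big).$$
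Here $\operatorname{Re}p_l\ge1-Kh_l-Kh_l\omega^2\tau_l$ and $\operatorname{Im}p_l\ge h_l\omega/2$. Using $t^2\ge2t-1$ and Young's inequality, we get
$$|p_l|^2\ge1-v_l+\frac{\omega^2h_l^2}8\ge\exp(-2v_l)\Big(1+\frac{\omega^2h_l^2}{16}\Big),\qquad v_l=K(h_l+\omega^2\tau_l^2).$$
The second inequality is immediate if $v_l\le1/2$. Otherwise $h_l\ge c$, and then $v_l\le\omega^2h_l^2/16$.

On each block, the Cauchy–Schwarz inequality gives
$$\omega^2\sum h_l^2\ge\omega^2\frac{(\ell/M)^2}{\ell M^{-4}}\ge M .$$
Since $\sum_Jv_l\le KL$, multiplication yields
$$4\ge|\zeta_*(x_n)|^2\ge\exp(-KL)\,(M/16)^{q-1}.$$
This proves (2.21).

Now delete the last index of each block. There remain $q+1$ intervals, possibly empty, each with $\sum g_l<\ell/M$. On one of them,
$$\sum h_l\ge\frac{L-2q}{q+1}\ge cL^{3/5}.$$
Immediately after this interval, (2.15) and (2.19) give $E\le\ell\exp(-cL^{3/5})$, where we may take $c\le1$.

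If $l\in J$, $E_l\le U$ and $U\ge\ell/M$, then $g_l\le KL^4U$. Indeed, either $g_l\le U$, or $\log(1/g_l)\le2L$ and (2.17) applies. Thus passing through a deleted index and the next interval replaces the bound $U$ by at most $L^5U$. By (2.21),
$$E_n\le\ell\exp\big(KL^{2/5}\log L-cL^{3/5}\big)<\ell,$$
a contradiction. □

**Theorem 2.6.** *Let $\{T(t)\}$ be the nonexpansive semigroup on $C=H\cong\ell^2$ generated by (2.4), and let $x_0=0$. Then $F\ne\emptyset$. For every $a<1$, every $\{\alpha_n\}\subset[0,a]$, and all times $t_n\ge0$ with $\sum\psi(t_n)<\infty$, the sequence (1.2) satisfies*
$$\sup_n\|x_n-x_0\|<\operatorname{dist}(x_0,F).$$
*Hence it stays at positive distance from $F$ and has no weak cluster point in $F$. In particular, this holds whenever $\sum t_n^p<\infty$ for some $0<p<2$.*

*Proof.* The hypothesis implies $t_n\to0$. A step with $t_n=0$ leaves the iterate unchanged and can be deleted. If only finitely many steps remain, the first paragraph of the proof of Lemma 2.2 gives the result. So assume that all $t_n>0$, and suppose for contradiction that $\delta_n\to0$. Since $\tau_n\le t_n$ and $\psi$ increases near $0$, we have $\sum\psi(\tau_n)<\infty$.

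For $n\ge N$, put $S_n=\sum_{N\le j<n}h_j$. Let $\mathcal N(\ell)$ be the number of distinct integers $\lfloor S_n\rfloor$ with $E_n>\ell$. It is finite by (2.16).

Let $\ell$ be small, with $L$ and $M$ as in Lemma 2.5. Suppose that $E_n>\ell$ and $S_n\ge L$. Choose $n_0\ge N$ with $L\le S_n-S_{n_0}\le L+2$, and let $J=\{n_0,\dots,n-1\}$. By Lemma 2.5, either $E_j>L^2\ell$ for some $n_0\le j\le n$, or $\sum_J\tau_j^2>\ell M^{-4}$. In the second case,
$$\sum_J\psi(\tau_j)\ge\ell M .$$
This is clear if some $\tau_j^2\ge\ell M$. Otherwise every $j\in J$ has $\tau_j\le\ell^{1/3}$, and then $\psi(\tau_j)\ge M^6\tau_j^2$.

Choose one $n$ for each integer counted by $\mathcal N(\ell)$. At most $L+1$ of these have $S_n<L$. A given value of $\lfloor S_j\rfloor$ occurs in at most $L+4$ of the windows associated with the others. Hence
$$\mathcal N(\ell)\le(L+4)\Big(1+\mathcal N(L^2\ell)+\frac K{\ell M}\Big).$$
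For $\Lambda(\ell)=\ell\log^5(1/\ell)\,\mathcal N(\ell)$, this gives $\Lambda(\ell)\le1+\frac12\Lambda(L^2\ell)$ for all $\ell$ below some $\ell_0$. As $\Lambda$ is bounded on $[\ell_0,1]$, iteration shows that
$$\mathcal N(\ell)\le\frac K{\ell\log^5(1/\ell)}\qquad(0<\ell<1). \tag{2.22}$$

The indices with a given value of $\lfloor S_j\rfloor$ have $\sum h_j\le3$. By (2.16), $E_n^*=\sup_{j\ge n}E_j\le K\exp(-\delta_n^{-1/3})$. For large $n$, (2.10), (2.15) and (2.22) now give
$$c\delta_n\le\sum_{j\ge n}g_j\le\sum_{j\ge n}h_jE_j\le3\int_0^{E_n^*}\mathcal N(\ell)\,d\ell\le\frac K{\log^4(1/E_n^*)}\le K\delta_n^{4/3}.$$
This is impossible, since $0<\delta_n\to0$. The nonincreasing sequence $\delta_n$ therefore has a positive limit, as required.

The last assertion follows from $\psi(t)=o(t^p)$ as $t\downarrow0$, for each $p<2$. □

**Proposition 2.7.** *Let $\{T(t)\}$ be any nonexpansive semigroup on a closed convex subset of a Hilbert space, with $F\ne\emptyset$. If $\alpha_n\in[0,a]$ with $a<1$, $t_n\to0$ and $\sum t_n^2=\infty$, then (1.2) converges strongly to $P_Fx_0$.*

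*Proof.* Since $x_{n+1}\in C_n$, we have $(1-a)\|T(t_n)x_n-x_n\|\le2\|x_{n+1}-x_n\|$. By (1.4), $\sum\|T(t_n)x_n-x_n\|^2<\infty$. Hence $\|T(t_n)x_n-x_n\|/t_n\to0$ along a subsequence with $t_n>0$. By Lemma 1.2, a further subsequence converges weakly to some $v\in F$. Then $d\le\|v-x_0\|\le\lim r_n$, and (1.4) gives $x_n\to z_0$. □

**Remark 2.8.** Theorem 2.6 holds for all the indicated sequences at once. Thus every rule for choosing the parameters, whether adaptive or random, has the following property on this example: any run with $\sup\alpha_n<1$ that approaches $F$ has $\sum t_n^p=\infty$ for every $0<p<2$. For $t_n=(n+1)^{-\gamma}$ with $\gamma>0$, the iterates converge to $P_Fx_0$ exactly when $\gamma\le1/2$. Taking a product with the identity transfers the example to any infinite-dimensional Hilbert space.

The exponent is therefore settled, but a subpolynomial gap remains. We do not determine whether one semigroup and one starting point can defeat every square-summable sequence.
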